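\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Extremal and uniform bounds for the orthogonal polynomials of a weight
with zeros of given total order on the circle. Applications to inverse
Toeplitz matrices and to unitary random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Soit $g(z)=\exp\int\log(1-az)\,d\nu(a)$, o\`u $\nu$ est une mesure positive de
masse $\alpha$ sur le cercle. Pour tout degr\'e et tout $1\le q\le\infty$, le
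minimum de $\|gP\|_q$ sur les polyn\^omes unitaires $P$ est le plus grand
lorsque $\nu$ est une masse ponctuelle. Nous majorons aussi, uniform\'ement en
$\nu$, les coefficients et les valeurs des polyn\^omes orthogonaux du poids
$|g|^2$, ainsi que les termes de l'inverse de ses matrices de Toeplitz.
\end{abstract}

\renewcommand{\abstractname}{Abstract}
\begin{abstract}
We study the weights $f=|g|^2$, where $g(z)=\exp\int\log(1-az)\,d\nu(a)$ and
$\nu$ is a positive measure of mass $\alpha$ on the unit circle. They include
all Fisher--Hartwig products $\prod|z-\zeta_j|^{2\alpha_j}$ with $\alpha_j>0$
and $\sum\alpha_j\le\alpha$, whatever the number and position of the zeros. We
prove that a single zero is exactly the worst case for Szeg\H{o}'s minimum
problem, at every degree and in every $L^q$ norm with $1\le q\le\infty$. The
Verblunsky coefficients of $f$ are at most seven times those of the single zero
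in modulus. The coefficients of the orthogonal polynomials and the entries of
the inverse Toeplitz matrices are dominated by those of the single zero, up to
a factor depending only on $\alpha$. The orthonormal polynomials satisfy
$|\varphi_n|^2f\le3\alpha+8$ for all $n$, and the linear growth in $\alpha$
cannot be improved. We deduce a uniform Bernstein inequality for generalized
Jacobi polynomials, and the monotonicity in the dimension of the normalized
positive joint moments of the characteristic polynomial of a Haar unitary
matrix.
\end{abstract}

\noindent\textbf{\large Keywords}

\noindent\textbf{Orthogonal polynomials, inversion of Toeplitz matrices,
Fisher--Hartwig singularities, extremal problems, unitary random matrices.}

\section{Introduction.}

Let $f$ be a non-negative integrable function on the unit circle. In the
circular ensemble with weight $f$, the arguments of the eigenvalues of an
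$N\times N$ unitary matrix have a density proportional to
\begin{equation}\label{ensemble}
\prod_{1\le j\le N}f(e^{i\theta_j})\prod_{1\le j<k\le N}
|e^{i\theta_j}-e^{i\theta_k}|^2 .
\end{equation}
This ensemble is governed by the monic polynomials $\Phi_n$ orthogonal for $f$.
Their squared norms $h_n$ give the partition function. The values of the
orthonormal polynomials $\varphi_n$ give the correlation kernel, and their
coefficients give the inverse of the Toeplitz matrix $T_n(f)$. For a stationary
sequence with spectral density $f$, the number $h_n$ is the mean square error of
prediction from $n$ past values, and $|\Phi_n(0)|$ is the modulus of the partial
autocorrelation.

When $f$ vanishes, these objects are mostly known through their asymptotics.
For $f=|1-z|^{2\alpha}c$, with $c$ smooth and $|\alpha|<\frac12$, Rambour and
Seghier \cite{RS} describe the coefficients of $\Phi_n$ at both ends and in the
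middle of the range of indices. They deduce the behaviour of $\Phi_n$ and of the
kernel at the singular point. Weights with several singular points have the
form
\begin{equation}\label{FH}
f(z)=\prod_j|z-\zeta_j|^{2\alpha_j},\qquad|\zeta_j|=1,
\end{equation}
possibly multiplied by a smooth factor. For these, the prediction error was
estimated by Ibragimov and Solev \cite{IS} (see the survey \cite{BG}) and the
size of $\varphi_n$ by Badkov \cite{Ba}. Precise asymptotics are due to
Mart\'inez-Finkelshtein, McLaughlin and Saff \cite{MMS} and to Deift, Its and
Krasovsky \cite{DIK}. The regularly varying scaling limits of the kernel at a
point are characterized in \cite{ELW}. In these works the weight is fixed, and
the constants or the rates of convergence depend on it. Claeys and Krasovsky
\cite{CK} allow two singular points to merge. Fahs \cite{Fa} finds the Toeplitz
determinant up to a bounded factor, uniformly in the position of a fixed number
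of points.

Here we ask what holds at every degree when the exponents in \eqref{FH} are
positive and only their sum $\alpha$ is known. The zeros may be arbitrarily
many and arbitrarily close, and they may be continuously distributed. The
answer is that the model $f_\alpha=|1-z|^{2\alpha}$ controls all these weights.
\begin{itemize}
\item[i)] For the norms it is exactly extremal:
\[
h_n\le\frac{n!\,\Gamma(n+1+2\alpha)}{\Gamma(n+1+\alpha)^2}\qquad(n\ge0),
\]
with equality only for a rotation of $f_\alpha$. It is also extremal for the
corresponding problem in $L^q$, $1\le q\le\infty$ (Theorem \ref{T1} and
Corollary \ref{C1}).
\item[ii)] We have $|\Phi_n(0)|\le7\alpha/(n+\alpha)$, while the model gives
$\alpha/(n+\alpha)$ (Theorem \ref{T2}).
\item[iii)] Every coefficient of $\Phi_n$ and every entry of $T_n(f)^{-1}$ is
bounded by that of the model, times a constant depending only on $\alpha$
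(Theorem \ref{T3}). So the profile described in \cite{RS} is an envelope for
all configurations of zeros.
\item[iv)] We have $|\varphi_n|^2f\le3\alpha+8$. Moreover $|\varphi_n(z)|$ is
comparable on the circle to $\prod_j(|z-\zeta_j|+1/n)^{-\alpha_j}$, with
constants depending only on $\alpha$ (Theorem \ref{T4}).
\end{itemize}
Theorem \ref{T5} gives two consequences for the ensemble \eqref{ensemble}. We
treat zeros only, and claim nothing for negative exponents or for jumps.

The earlier work closest to i) concerns polynomials with prescribed zeros and
small uniform norm. Lachance, Saff and Varga \cite{LSV} treated one multiple
zero, and Bergman and Rubin \cite{BR} one zero of fractional order. For $m$
arbitrary zeros on the circle, a product of polynomials of Hal\'asz \cite{Ha}
gives a bound $\exp(Cm^2/n)$; see also Totik and Varj\'u \cite{TV}. Theorem
\ref{T1} identifies the worst configuration. The coefficient multiplier that we
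use comes from Ruscheweyh's convolution theory of starlike functions \cite{Ru},
which was applied to partial sums in \cite{RuS}. The uniform norm case of
Theorem \ref{T1} can also be deduced from his convex hull theorem. Our proof
writes the multiplier as an average of composition operators, by means of a
classical identity for Dirichlet averages \cite{Ca,CR}.

The work closest to iv) is that of Erd\'elyi, Magnus and Nevai \cite{EMN}. They
bound the Christoffel--Darboux kernel of a generalized Jacobi weight in terms of
the sum of its exponents. For individual polynomials they obtain a bound linear
in the exponents in the case of the classical Jacobi weights. Corollary
\ref{C3} gives such a bound with any number of zeros. Our proofs of ii) and iv)
use their argument for the kernel, a divisibility property due to Khrushchev
\cite{Kh}, and an integration by parts of the kind found in \cite{IW}.

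A short appendix gives numerical values for a weight with two zeros.

\section{Notation and definitions. Statement of the results}

\subsection{Notation. Definitions}

We write $\D$ for the open unit disc, $\T$ for its boundary and
$d\sigma=d\theta/2\pi$. Integrals with no indicated measure are taken over $\T$
against $\sigma$, and $\|\cdot\|_q$ is the norm of $L^q(\sigma)$. The
coefficient of $z^k$ in $P$ is $[z^k]P$. The symbols $c_\alpha$, $C_\alpha$
denote positive constants depending only on $\alpha$.

For a weight $f$ put $T_n(f)=(\widehat f(j-k))_{0\le j,k\le n}$. Let $\Phi_n$
be the monic orthogonal polynomials, and
\[
h_n=\int|\Phi_n|^2f,\qquad\varphi_n=\Phi_n/\sqrt{h_n},\qquad
\kappa_n=\Phi_n(0),\qquad\Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)} .
\]
Up to sign, conjugation and a shift of the index, the $\kappa_n$ are the
Verblunsky coefficients. We use the following classical facts \cite{Sz,Si}. The
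polynomial $\Phi_n^*$ has no zero in $\overline\D$ and is orthogonal to
$z,\dots,z^n$. It minimizes $\int|P|^2f$ among the polynomials of degree at
most $n$ with $P(0)=1$. We have
\begin{equation}\label{rec}
\Phi_n=z\Phi_{n-1}+\kappa_n\Phi_{n-1}^*,\qquad
\Phi_n^*=\Phi_{n-1}^*+\bar\kappa_nz\Phi_{n-1}.
\end{equation}
The quotient $b=\varphi_n/\varphi_n^*$ is a Blaschke product of degree $n$. On
$\T$, the function $|b'|$ is the sum of the Poisson kernels of the zeros of
$b$, and
\begin{equation}\label{CD}
|b'|=n-2\Re\frac{z\varphi_n^{*\prime}}{\varphi_n^*},\qquad
K_n:=\sum_{k<n}|\varphi_k|^2=|\varphi_n^*|^2\,|b'| .
\end{equation}
The second equality is the Christoffel--Darboux formula. Finally, if $f=|g|^2$
with $g$ outer and $g(0)=1$, then $h_n$ decreases to $1$ and $\Phi_n^*\to1/g$
locally uniformly in $\D$.

For $\alpha>0$, let $\G_\alpha$ be the class of functions $g$ analytic and
without zeros in $\D$ such that
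\[
g(0)=1,\qquad\Re\frac{zg'(z)}{g(z)}\le\frac\alpha2\quad(z\in\D).
\]
By Herglotz's theorem applied to $\alpha-2zg'/g$, these are exactly the
functions
\begin{equation}\label{rep}
g(z)=\exp\int_\T\log(1-az)\,d\nu(a),\qquad\nu\ge0,\quad\nu(\T)=\alpha .
\end{equation}
They are bounded and outer. \emph{Throughout, $g\in\G_\alpha$ and $f=|g|^2$ on
$\T$.}

The class contains every product $\prod(1-a_jz)^{\alpha_j}$ with $|a_j|\le1$,
$\alpha_j>0$ and $\sum\alpha_j\le\alpha$. So it covers the weights \eqref{FH}
with positive exponents of sum at most $\alpha$. Up to a constant factor, it
covers every non-zero, non-negative trigonometric polynomial of degree at most
$\alpha$. A smooth factor is absorbed by increasing $\alpha$: if $c_1$ is
analytic and without zeros in $\D$, $c_1(0)=1$ and
$\gamma=2\sup\Re(zc_1'/c_1)$ is finite, then $gc_1\in\G_{\alpha+\gamma}$.

The model is $g_\alpha=(1-z)^\alpha$, $f_\alpha=|g_\alpha|^2$. Its
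\emph{rotations} are the functions $(1-az)^\alpha$ with $|a|=1$. We write
\[
\frac1g=\sum_{k\ge0}\beta_kz^k,\qquad
\frac1{g_\alpha}=\sum_{k\ge0}\beta_k^{(\alpha)}z^k,\qquad
\beta_k^{(\alpha)}=\frac{\Gamma(k+\alpha)}{\Gamma(\alpha)\,k!}.
\]
The orthogonal polynomials of $f_\alpha$ are the circular Jacobi polynomials
\cite[Chapter 8]{Is}. For them
\begin{equation}\label{model}
[z^k]\Phi_n^{(\alpha)*}=\beta_k^{(\alpha)}
\frac{\beta_{n-k}^{(\alpha+1)}}{\beta_n^{(\alpha+1)}},\qquad
\kappa_n^{(\alpha)}=\frac\alpha{n+\alpha},\qquad
h_n^{(\alpha)}=\frac{n!\,\Gamma(n+1+2\alpha)}{\Gamma(n+1+\alpha)^2}.
\end{equation}
In particular $h_n^{(\alpha)}=1+\alpha^2/n+O(n^{-2})$. When $k/n\to x\in(0,1)$,
the first expression is equivalent to
$n^{\alpha-1}x^{\alpha-1}(1-x)^\alpha/\Gamma(\alpha)$, the profile of
\cite{RS}.

\subsection{Statement of the results.}

\subsubsection{Orthogonal polynomials}

We begin with the norms. To a polynomial $P=\sum p_kz^k$ we associate
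\[
P_g=\sum_k\frac{\beta_k}{\beta_k^{(\alpha)}}\,p_kz^k .
\]

\begin{theorem}\label{T1}
Let $g\in\G_\alpha$. For every polynomial $P$ and every convex function
$\Psi:\mathbb C\to\mathbb R$,
\begin{equation}\label{main}
\int\Psi(g\,P_g)\le\int\Psi(g_\alpha P).
\end{equation}
If $\Psi$ is strictly convex and $P\ne0$, equality holds if and only if $g$ is a
rotation of $g_\alpha$.
\end{theorem}

For a finite set $S$ of positive integers, let $e_{S,q}(g)$ be the minimum of
$\|gP\|_q$ over the polynomials $P=1+\sum_{k\in S}p_kz^k$. When
$S=\{1,\dots,n\}$, reversing the coefficients shows that this is also the
minimum over the monic polynomials of degree $n$.

\begin{corollary}\label{C1}
For $g\in\G_\alpha$, every $S$ and every $1\le q\le\infty$, we have
$e_{S,q}(g)\le e_{S,q}(g_\alpha)$. For $1<q<\infty$, equality holds only for the
rotations of $g_\alpha$. Moreover, for every $n\ge0$,
\begin{equation}\label{cesaro}
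h_n\le\Bigl\|\,g\sum_{k=0}^n
\frac{\beta_{n-k}^{(\alpha+1)}}{\beta_n^{(\alpha+1)}}\,\beta_kz^k\Bigr\|_2^2
\le h_n^{(\alpha)} .
\end{equation}
\end{corollary}

The sum in \eqref{cesaro} is the Ces\`aro mean of order $\alpha$ of $1/g$. The
sharp bound is therefore achieved by an explicit predictor which is linear in
$1/g$. This linearity gives the second part of the next statement.

\begin{corollary}\label{C2}
Let $m\ge1$ and $n\ge0$ be integers.
\begin{itemize}
\item[i)] If $Q$ is a polynomial of degree $m$ and $1\le q\le\infty$, then
\[
\min_R\|QR\|_q\le\exp\Bigl(\int\log|Q|\Bigr)\,\min_R\|(z-1)^mR\|_q ,
\]
where $R$ runs over the monic polynomials of degree $n$.
\item[ii)] Let $Q$ be a polynomial in $d$ variables, of total degree at most
$m$, with no zero in $\D^d$ and $Q(0)=1$. There is a polynomial $R$ of total
degree at most $n$, with $R(0)=1$, such that
$\|QR-1\|^2_{L^2(\T^d)}\le h_n^{(m)}-1$. This constant is the best possible for
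all $d$, $m$ and $n$.
\end{itemize}
\end{corollary}

We turn to the coefficients, starting with the constant term.

\begin{theorem}\label{T2}
For $g\in\G_\alpha$ and $n\ge1$,
\[
|\Phi_n(0)|\le\frac{7\alpha}{n+\alpha}.
\]
\end{theorem}

\begin{remark}
By \eqref{model} this is sharp up to the factor $7$, for all $n$ and $\alpha$.
The factor cannot be replaced by $1$ (see the appendix). As an example, take
any moving average of order $m$ with innovation variance $1$. Its partial
autocorrelation at lag $n$ has modulus at most $7m/(n+m)$, and its mean square
error of prediction from $n$ values is at most
$\binom{n+2m}{m}\big/\binom{n+m}{m}$.
\end{remark}

\begin{theorem}\label{T3}
Let $g\in\G_\alpha$ and $n\ge1$.
\begin{itemize}
\item[i)] For $0\le k\le n/2$,
\[
\bigl|[z^k]\Phi_n^*-\beta_k\bigr|\le\frac{C_\alpha}n\beta_k^{(\alpha+1)},\qquad
\bigl|[z^k]\Phi_n\bigr|\le\frac{C_\alpha}n\beta_k^{(\alpha+1)} .
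\]
\item[ii)] For $0\le j,k\le n$,
\[
\bigl|[z^k]\Phi_n^*\bigr|\le C_\alpha\,[z^k]\Phi_n^{(\alpha)*},\qquad
\bigl|(T_n(f)^{-1})_{j,k}\bigr|\le C_\alpha\,(T_n(f_\alpha)^{-1})_{j,k}.
\]
\end{itemize}
\end{theorem}

The next theorem concerns the values of the polynomials, including their values
at the zeros of $f$.

\begin{theorem}\label{T4}
Let $g\in\G_\alpha$.
\begin{itemize}
\item[i)] For $n\ge0$ we have $|g\varphi_n^*|^2\le3\alpha+8$ in $\D$. Hence
$|\varphi_n|^2f\le3\alpha+8$ almost everywhere on $\T$.
\item[ii)] For $n\ge1$ and every $\zeta\in\T$,
\[
c_\alpha\le\Bigl|\varphi_n(\zeta)\,g\Bigl(\frac{n\zeta}{n+1}\Bigr)\Bigr|^2
\le e\,(3\alpha+8).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{C3}
Let $W(x)=\prod_j|x-x_j|^{\gamma_j}$ be a finite product with
$x_j\in\mathbb C$, $\gamma_j>0$ and $\sum\gamma_j=\gamma$. The polynomials
$p_n$ orthonormal on $[-1,1]$ for $W(x)\,dx/\sqrt{1-x^2}$ satisfy
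\[
W(x)\,p_n(x)^2\le\frac2\pi\,(3\gamma+8)\qquad(-1\le x\le1,\ n\ge0).
\]
\end{corollary}

\begin{remark}
For $g=1+z+\dots+z^m\in\G_m$ we have $|\varphi_0|^2f(1)=m+1$. This $f$ is also
a polynomial of degree $m$ in $\cos\theta$. So in Theorem \ref{T4} i) and in
Corollary \ref{C3}, a bound valid for all $n$ must grow at least linearly with
the total order.
\end{remark}

\subsubsection{Unitary random matrices.}

Let $U_N$ be a Haar distributed $N\times N$ unitary matrix, and put
$Z_N(f)=\E\det f(U_N)$. This is the partition function of \eqref{ensemble},
normalized by $Z_N(1)=1$. For the weight \eqref{FH} it is the joint moment
$\E\prod_j|\det(\zeta_j-U_N)|^{2\alpha_j}$. H\"older's inequality gives
$Z_N(f)\le Z_N(f_\alpha)$, and the first statement below shows that the quotient
is monotone.

\begin{theorem}\label{T5}
Let $g\in\G_\alpha$.
\begin{itemize}
\item[i)] Unless $g$ is a rotation of $g_\alpha$, the sequence
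$Z_N(f)/Z_N(f_\alpha)$ is strictly decreasing.
\item[ii)] Let $N<N'$ and let $B\subset\T$ be a Borel set. The ensembles
\eqref{ensemble} of sizes $N$ and $N'$ can be coupled so that they have the
same eigenvalues in $B$, except on an event of probability at most
$(3\alpha+8)(N'-N)\,\sigma(B)$.
\end{itemize}
\end{theorem}

\begin{remark}
Fix $\alpha$ and take for $B$ an arc of length $O(1/N)$. By ii), the local
statistics change by $o(1)$ in total variation when $N$ changes by $o(N)$. This
is uniform in the position of the arc and of the zeros.
\end{remark}

\section{Proofs of the results}

\subsection{Proof of Theorem \ref{T1}}

Let $\nu$ be the measure in \eqref{rep}, and let $D$ be the Dirichlet process
with parameter $\nu$ \cite{Fe}. This is a random probability measure on $\T$
such that, for each finite Borel partition $(A_j)$, the vector $(D(A_j))$ has
the Dirichlet law with parameters $\nu(A_j)$. Cells with $\nu(A_j)=0$ receive no
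mass. Define a random number $M$ and a random analytic function $\omega$ by
\[
M=\int_\T a\,dD(a),\qquad\frac1{1-\omega(z)}=\int_\T\frac{dD(a)}{1-az}
\quad(z\in\D).
\]
The last integral has real part greater than $\frac12$. So $\omega$ maps $\D$
into $\D$, with $\omega(0)=0$ and $\omega'(0)=M$. In particular
$|\omega(z)|\le|z|$.

\begin{lemma}\label{L1}
If $h$ is analytic in the right half-plane and $z\in\D$, then
\[
\E\bigl[(1-\omega(z))^\alpha\,h(1-\omega(z))\bigr]=g(z)\,\E\bigl[h(1-zM)\bigr].
\]
\end{lemma}

\begin{proof}
Suppose first that $\nu=\sum_{j=1}^p\alpha_j\delta_{a_j}$, so that
$D=\sum t_j\delta_{a_j}$. The law of $t$ is proportional to
$\prod t_j^{\alpha_j}\,d\mu(t)$, where $\mu$ is Lebesgue measure in the
coordinates $\log(t_j/t_p)$ of the open simplex. For $x_1,\dots,x_p>0$ put
\[
X(t)=\sum t_jx_j,\qquad Y(t)=\Bigl(\sum t_j/x_j\Bigr)^{-1},\qquad
t_j'=Y(t)\,t_j/x_j .
\]
The map $t\mapsto t'$ is a translation in these coordinates, so it preserves
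$\mu$. Also $X(t')=Y(t)$ and
$\prod t_j'^{\,\alpha_j}=Y(t)^\alpha\prod x_j^{-\alpha_j}\prod t_j^{\alpha_j}$.
Therefore
\[
\E[Y^\alpha h(Y)]=\prod x_j^{\alpha_j}\;\E[h(X)] .
\]
Both sides are analytic in the region $\Re x_1>0,\dots,\Re x_p>0$, so the
equality holds there. Taking $x_j=1-a_jz$ proves the lemma in this case.

For general $\nu$, cut $\T$ into small arcs and move the masses of $\nu$ and of
$D$ in each arc to one point of that arc. The first case applies to the
resulting measures. As the arcs shrink, the corresponding $g(z)$, $M$ and
$\omega(z)$ converge. Since $|\omega(z)|\le|z|$ and $|M|\le1$ at each stage, we
conclude by bounded convergence.
\end{proof}

Taking $h(y)=y^{-\alpha}$ gives $1/g(z)=\E(1-zM)^{-\alpha}$, that is,
\begin{equation}\label{moments}
\beta_k=\beta_k^{(\alpha)}\,\E M^k,\qquad\text{and so}\qquad
|\beta_k|\le\beta_k^{(\alpha)} .
\end{equation}
Hence $P_g(z)=\E P(zM)$. Put $G=g_\alpha P$, which is continuous on
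$\overline\D$, and take $h(y)=P(1-y)$. We obtain
\begin{equation}\label{average}
g\,P_g=\E\,[\,G\circ\omega\,]\quad\text{in }\D .
\end{equation}
By Fubini's theorem and bounded convergence, \eqref{average} also holds for the
radial limits at almost every point of $\T$.

The function $\Psi\circ G$ is subharmonic and $\omega(0)=0$. Littlewood's
subordination theorem \cite[Chapter 1]{Du} says that the mean of
$\Psi\circ G\circ\omega$ on a circle $|z|=r<1$ is at most that of $\Psi\circ G$.
Letting $r\to1$ and using Jensen's inequality, we get
\[
\int\Psi(gP_g)\le\E\int\Psi(G\circ\omega)\le\int\Psi(G),
\]
which is \eqref{main}.

If $g=(1-az)^\alpha$ with $|a|=1$, then $gP_g(z)=G(az)$ and equality holds.
Conversely, suppose that equality holds, with $\Psi$ strictly convex and
$P\ne0$. The case of equality in Jensen's inequality shows that, almost surely,
$G\circ\omega=gP_g$ almost everywhere on $\T$, hence in $\D$. The function $G$
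is not constant, since $G(1)=0$ and $G\ne0$. Write $G=G(0)+cz^k+\cdots$ with
$c\ne0$. Then $cM^k=[z^k](gP_g)$ almost surely, so $M$ lies in a fixed finite
set.

By Sethuraman's construction of the Dirichlet process \cite{Se}, $M$ has the
law of $\xi a+(1-\xi)M'$. Here $\xi$, $a$, $M'$ are independent, $\xi$ has the
law Beta$(1,\alpha)$, $a$ has the law $\nu/\alpha$, and $M'$ is a copy of $M$.
If $\nu$ is not a point mass, then $a\ne M'$ with positive probability. Given
such $a$ and $M'$, the variable $\xi a+(1-\xi)M'$ has no atom, which is a
contradiction. So $\nu$ is a point mass and $g$ is a rotation of $g_\alpha$.
\qed

\subsection{Proof of Corollaries \ref{C1} and \ref{C2}}

The map $P\mapsto P_g$ keeps the constant term and creates no new monomial.
Theorem \ref{T1} with $\Psi=|\cdot|^q$ gives $\|gP_g\|_q\le\|g_\alpha P\|_q$ for
$1\le q<\infty$, and the case $q=\infty$ follows in the limit. Apply this to a
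minimizer $P$ for $g_\alpha$. Since $|\cdot|^q$ is strictly convex for
$1<q<\infty$, we also get the case of equality. Taking $q=2$ and
$P=\Phi_n^{(\alpha)*}$ gives \eqref{cesaro}, by \eqref{model}. This proves
Corollary \ref{C1}.

For Corollary \ref{C2} i), reflect in $\T$ the zeros of $Q$ that lie in $\D$.
This gives $|Q|=\exp(\int\log|Q|)\,|g|$ on $\T$ with $g\in\G_m$, and Corollary
\ref{C1} applies.

For ii), let $1/Q=\sum B_k$ be the expansion in homogeneous polynomials, and put
\[
R=\sum_{k=0}^n\frac{\beta_{n-k}^{(m+1)}}{\beta_n^{(m+1)}}\,B_k .
\]
For each $w\in\T^d$ the function $z\mapsto Q(zw)$ belongs to $\G_m$, and its
reciprocal is $\sum B_k(w)z^k$. By \eqref{cesaro},
$\int|(QR)(zw)-1|^2\,d\sigma(z)\le h_n^{(m)}-1$. Integrating in $w$ gives the
bound. For $Q=(1-z_1)^m$ and any admissible $R$, the terms of $QR-1$ that
involve only $z_1$ already contribute at least $h_n^{(m)}-1$. \qed

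\subsection{Proof of Theorem \ref{T2}}

\subsubsection{Reduction to an analytic weight}\label{setup}

For $r<1$ the function $g(rz)$ belongs to $\G_\alpha$. As $r\to1$ its squared
modulus tends to $f$ in $L^1$, so the orthogonal polynomials of each fixed
degree converge. It is therefore enough to prove Theorem \ref{T2} and Theorem
\ref{T4} i) when $g$ is analytic and without zeros near $\overline\D$. We
assume this, fix $n$, and put
\[
\ell=n+\alpha,\qquad F=g\varphi_n^*,\qquad V=\alpha-2zg'/g .
\]
On $\T$ let $u=|F|^2$ and $v=\Re V$. Then $u>0$, $v\ge0$, $\int u=1$ and
$\int v=\alpha$. By \eqref{CD},
\begin{equation}\label{logder}
2\Re\frac{zF'}F=\ell-v-|b'|\quad\text{on }\T .
\end{equation}
Let $H$ be the analytic function with $H(0)=1$ and $\Re H=u$ on $\T$. It is
analytic near $\overline\D$, and $U=\Re H$ is positive on $\overline\D$. We
write
\[
H=\frac{1+s}{1-s},\qquad U=\frac{1-|s|^2}{|1-s|^2},\qquad
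|s|<1\text{ on }\overline\D .
\]

\begin{lemma}[Khrushchev \cite{Kh}]\label{L2}
The functions $H-1$ and $s$ are divisible by $zb$.
\end{lemma}

\begin{proof}
In the Hardy space $\mathcal H^2$, the orthogonal complement of $b\mathcal H^2$
consists of the functions $p/\varphi_n^*$ with $\deg p<n$. For such $p$, since
$\overline{H-1}=2u-H-1$ on $\T$,
\[
\int\frac{zp}{\varphi_n^*}\,\overline{(H-1)}=2\int\frac{zp}{\varphi_n^*}\,u
=2\int zp\,\overline{\varphi_n^*}\,f=0 .
\]
So $(H-1)/z\in b\mathcal H^2$. Finally $s=(H-1)/(H+1)$.
\end{proof}

\subsubsection{Two identities}

\begin{lemma}\label{L3}
For $n\ge1$ we have $\displaystyle\ell\,\kappa_n=\int b\,(1+H-u)\,v$.
\end{lemma}

\begin{proof}
Orthogonality gives
\[
\int z\varphi_n'\,\overline{\varphi_n^*}\,f=0,\qquad
\int\varphi_n\,\overline{z\varphi_n^{*\prime}}\,f=n\kappa_n .
\]
Moreover $\partial_\theta f=f\Im V$ and
$\varphi_n\overline{\varphi_n^*}f=bu$. So the equality
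$\int\partial_\theta(\varphi_n\overline{\varphi_n^*}f)=0$ reads
\[
n\kappa_n=\int bu\,\frac{\bar V-V}2 .
\]
On $\T$ we have $bu=A+\bar B$, where $A=b(H+1)/2$ and $B=(H-1)/(2b)$. Both
functions are analytic on $\overline\D$ by Lemma \ref{L2}, with
$A(0)=\kappa_n$ and $B(0)=0$. Since $(\bar V-V)/2=v-V=\bar V-v$ and
$V(0)=\alpha$,
\[
n\kappa_n=\int A(v-V)+\int\bar B(\bar V-v)=\int(A-\bar B)\,v-\alpha\kappa_n .
\]
It remains to note that $A-\bar B=2A-bu=b(1+H-u)$.
\end{proof}

The term $\int bHv$ cannot be estimated from the real part of $H$ alone. The
next lemma turns it into an area integral. Double integrals are taken over $\D$
against $dx\,dy/\pi$.

\begin{lemma}\label{L4}
Let $\Xi$ be analytic near $\overline\D$ and vanish at $0$ and at the zeros of
$b$. Then
\[
\int\Xi\,v=-\iint\Xi'\,\frac{\overline{H'}}{2U}.
\]
\end{lemma}

\begin{proof}
We compute $\int z\Xi'\log u$ in two ways. First,
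$\log u=\log F+\overline{\log F}$, so Parseval's formula and \eqref{logder} give
\[
\int z\Xi'\log u=\int\Xi\,\overline{\Bigl(\frac{zF'}F\Bigr)}
=\int\Xi\cdot2\Re\frac{zF'}F=\int\Xi\,(\ell-v-|b'|)=-\int\Xi\,v .
\]
For the last equality, $\int\Xi=\Xi(0)=0$, and $\int\Xi|b'|$ is the sum of the
values of $\Xi$ at the zeros of $b$. Second, $\log U$ is a smooth extension of
$\log u$ to $\overline\D$, and $\bar\partial\log U=\overline{H'}/(2U)$. By
Stokes' formula,
\[
\int z\Xi'\log u=\frac1{2\pi i}\oint_\T\Xi'\log U\,dz
=\iint\Xi'\,\frac{\overline{H'}}{2U}.\qedhere
\]
\end{proof}

\subsubsection{End of the proof}

We have $|H'|/(2U)=|s'|/(1-|s|^2)$. Put
\[
I=\iint\frac{|s'|^2}{|1-s|^2(1-|s|^2)},\qquad
J=\iint\frac{|b's|^2}{1-|s|^2}.
\]
Apply Lemma \ref{L4} to $\Xi=H-1$ and take real parts. This gives
\begin{equation}\label{energy}
\int uv+2I=\alpha .
\end{equation}
Next apply it to $\Xi=bs/(1-s)$, whose derivative is
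$bs'/(1-s)^2+b's/(1-s)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{IJ}
\Bigl|\int\frac{bs}{1-s}\,v\Bigr|\le I+\sqrt{IJ}.
\end{equation}

We claim that $J\le16I$. By Lemma \ref{L2} we can write $s=b\tau$ with $\tau$
analytic. By the maximum principle, $|s|\le|\tau|<1$ on $\overline\D$. Let
$\mathcal D(h)=\iint|h'|^2=\int zh'\bar h$ be the Dirichlet integral. Since
$zb'\bar b=|b'|$ on $\T$, we have
$\mathcal D(bh)=\mathcal D(h)+\int|b'||h|^2\ge\mathcal D(h)$. Hence
$\mathcal D(\tau^k)\le\mathcal D(s^k)$ for all $k\ge1$, and
\[
\iint\frac{|\tau'|^2}{1-|s|^2}\le\iint\frac{|\tau'|^2}{1-|\tau|^2}
=\sum_{k\ge1}\frac{\mathcal D(\tau^k)}{k^2}
\le\sum_{k\ge1}\frac{\mathcal D(s^k)}{k^2}
=\iint\frac{|s'|^2}{1-|s|^2}\le4I .
\]
Now $|b's|\le|b'\tau|=|s'-b\tau'|\le|s'|+|\tau'|$. So $\sqrt J\le4\sqrt I$, as
claimed.

Since $1+H=2+2s/(1-s)$, Lemma \ref{L3}, \eqref{IJ} and \eqref{energy} give
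\[
\ell\,|\kappa_n|\le2\alpha+\int uv+10I\le2\alpha+5\Bigl(\int uv+2I\Bigr)
=7\alpha .
\]
This proves Theorem \ref{T2}. \qed

\subsection{Proof of Theorem \ref{T3}}

Put $a=7\alpha$, so that $|\kappa_j|\le a/j$. Fix an integer $L\ge1$ and define
\[
X_k=\sup_{n\ge k+L-1}\bigl|[z^k]\Phi_n^*\bigr|,\qquad S_k=X_0+\dots+X_k .
\]
These numbers are finite because $[z^k]\Phi_n^*\to\beta_k$, and $X_0=1$.
Iterating the first relation in \eqref{rec} gives, for $n\ge k+L$,
\begin{equation}\label{end1}
\bigl|[z^k]\Phi_n\bigr|
=\Bigl|\sum_{j=0}^k\kappa_{n-j}\,[z^{k-j}]\Phi_{n-j-1}^*\Bigr|
\le\frac a{n-k}\,S_k .
\end{equation}
Summing the second relation and using \eqref{end1} gives, for $k\ge1$ and
$n\ge k+L-1$,
\begin{equation}\label{end2}
\bigl|[z^k]\Phi_n^*-\beta_k\bigr|
\le\sum_{j\ge n}|\kappa_{j+1}|\,\bigl|[z^{k-1}]\Phi_j\bigr|
\le\sum_{j\ge n}\frac{a^2S_{k-1}}{(j+1)(j-k+1)}\le\frac{a^2}L\,S_{k-1}.
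\end{equation}
With \eqref{moments} we obtain $S_k\le(1+a^2/L)S_{k-1}+\beta_k^{(\alpha)}$.
Since $\sum_{j\le k}\beta_j^{(\alpha)}=\beta_k^{(\alpha+1)}$, it follows that
\[
S_k\le(1+a^2/L)^k\,\beta_k^{(\alpha+1)} .
\]
Given $n\ge1$ and $k\le n/2$, choose $L=n-k$. Then $L\ge n/2\ge k$ and
$S_k\le e^{a^2}\beta_k^{(\alpha+1)}$. So \eqref{end1} and \eqref{end2} prove i).

For ii), note that $\beta_k^{(\alpha)}$ and $\beta_k^{(\alpha+1)}$ are
comparable to $(k+1)^{\alpha-1}$ and $(k+1)^\alpha$, with constants depending
only on $\alpha$. For $k\le n/2$, part i) and \eqref{moments} thus give
$|[z^k]\Phi_n^*|\le C_\alpha\beta_k^{(\alpha)}$, while \eqref{model} gives
\[
[z^k]\Phi_n^{(\alpha)*}\ge c_\alpha\beta_k^{(\alpha)},\qquad
[z^{n-k}]\Phi_n^{(\alpha)*}\ge\frac{c_\alpha}n\beta_k^{(\alpha+1)} .
\]
As $|[z^{n-k}]\Phi_n^*|=|[z^k]\Phi_n|$, the first inequality of ii) follows for
all indices.

Orthonormality of the $\varphi_l$ gives
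\[
(T_n(f)^{-1})_{j,k}=\sum_{l=0}^n\frac1{h_l}\,[z^j]\Phi_l\;
\overline{[z^k]\Phi_l}\,.
\]
For $f_\alpha$ all the terms of this sum are non-negative. Also
$1/h_l\le1\le h_0^{(\alpha)}/h_l^{(\alpha)}$. Comparing the two sums term by
term gives the second inequality. \qed

\subsection{Proof of Theorem \ref{T4}}

\subsubsection{Radial growth}

For $0\le r<1$, $r\le R\le2-r$ and $|w|\le1$,
\begin{equation}\label{mobius}
|1-Rw|\le\frac{1+R}{1+r}\,|1-rw| .
\end{equation}
Indeed, $(1-Rw)/(1-rw)$ maps $\overline\D$ into the disc whose diameter joins
$\frac{1-R}{1-r}\in[-1,1]$ to $\frac{1+R}{1+r}\ge1$.

We return to the assumption and the notation of Section \ref{setup}. Let $p$ be
a polynomial of degree at most $k$ with no zero in $\D$, and let
$\gamma=k+\alpha$. By \eqref{rep} and \eqref{mobius} with $R=1$,
\begin{equation}\label{radial}
|(gp)(\zeta)|\le\Bigl(\frac2{1+r}\Bigr)^{\gamma}|(gp)(r\zeta)|
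\qquad(\zeta\in\T).
\end{equation}
Following \cite{EMN}, we combine this with the Hardy space bound
$|h(z)|^2\le\|h\|_2^2/(1-|z|^2)$ and take $r=\gamma/(\gamma+1)$. We get
\begin{equation}\label{nik}
|(gp)(\zeta)|^2\le\Bigl(1+\frac1{2\gamma+1}\Bigr)^{2\gamma+1}
\frac{\gamma+1}2\,\|gp\|_2^2\le\frac e2(\gamma+1)\,\|gp\|_2^2 .
\end{equation}
Reflecting zeros in $\T$ extends \eqref{nik} to every $p$ of degree at most
$k$. Now $K_n(\zeta)$ is the maximum of $|p(\zeta)|^2/\|gp\|_2^2$ over
$\deg p<n$, with $K_0=0$. So the function $\rho=fK_n=u|b'|$ satisfies
\begin{equation}\label{rho}
0\le\rho\le\frac e2\,\ell,\qquad\int\rho=n .
\end{equation}

\subsubsection{The upper bounds}

If $\ell<2$, then \eqref{nik} gives $u\le3e/2<8$. Assume from now on that
$\ell\ge2$.

The function $|F|^2$ is subharmonic, so $U\ge|F|^2$ in $\D$, with equality on
$\T$. Comparing radial derivatives on $\T$ and using \eqref{logder}, we find
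\[
\partial_rU\le\partial_r|F|^2=(\ell-v-|b'|)\,u\le\ell u-\rho .
\]
Thus $\lambda=\ell u-\partial_rU-\rho$ is non-negative on $\T$. Since
$\int\partial_rU=0$, its integral is $\ell-n=\alpha$, whatever the value of
$n$.

The harmonic function $\ell U-r\partial_rU$ is the Poisson integral of
$\rho+\lambda$. We evaluate it at $r\zeta$, where $\zeta\in\T$,
$r=(1-x)/(1+x)$ and $x=2/\ell$. The Poisson kernel at that point is at most
$1/x$. By \eqref{rho},
\[
(\ell U-r\partial_rU)(r\zeta)\le\frac e2\,\ell+\frac\alpha x
=\frac\ell2\,(e+\alpha).
\]
On the other hand, Harnack's inequality for the positive harmonic function $U$
gives, at the same point,
\[
r|\partial_rU|\le\frac{2r}{1-r^2}\,U\le\frac U{2x}=\frac\ell4\,U .
\]
Therefore
\begin{equation}\label{inside}
U(r\zeta)\le\tfrac23\,(e+\alpha).
\end{equation}

To return to the circle, let $y=x/4=1/(2\ell)$ and $r'=(1-y)/(1+y)$. The
function $F(z)/(1-r\bar\zeta z)$ has squared $L^2$ norm $U(r\zeta)/(1-r^2)$.
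The Hardy space bound at $r'\zeta$ gives
\[
|F(r'\zeta)|^2\le\frac{(1-rr')^2}{(1-r^2)(1-r'^2)}\,U(r\zeta)
=\frac{(x+y)^2}{4xy}\,U(r\zeta)=\frac{25}{16}\,U(r\zeta).
\]
By \eqref{radial} and \eqref{inside},
\[
u(\zeta)\le(1+y)^{2\ell}|F(r'\zeta)|^2\le\frac{25e}{24}\,(e+\alpha)
\le3\alpha+8 .
\]
The maximum principle and the reduction of Section \ref{setup} prove i) for
every $g\in\G_\alpha$.

For ii), let $g\in\G_\alpha$ be arbitrary, $n\ge1$ and $r=n/(n+1)$. Applying
\eqref{mobius} to the factors of $\varphi_n^*$ gives
\[
|\varphi_n^*(\zeta)|^2\le\Bigl(1+\frac1{2n+1}\Bigr)^{2n}|\varphi_n^*(r\zeta)|^2
\le\frac{e\,(3\alpha+8)}{|g(r\zeta)|^2},
\]
which is the upper bound.

\subsubsection{The lower bound}

Write $\eta(\zeta)=|g(r\zeta)|$, still with $r=n/(n+1)$. For $a\in\T$ we have
$|1-ar\zeta|\ge1/(n+1)$ and $|1-az|\le|1-ar\zeta|+|z-r\zeta|$. By \eqref{rep},
\begin{equation}\label{growth}
|g(z)|\le\eta(\zeta)\bigl(2+(n+1)|z-\zeta|\bigr)^\alpha\qquad(z\in\D).
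\end{equation}
Let $k=\lceil\alpha\rceil+1$, $L=\lceil n/k\rceil$ and
$p(z)=\bigl(L^{-1}\sum_{0\le j<L}(\bar\zeta z)^j\bigr)^k$. Then $\deg p<n$,
$p(\zeta)=1$, and $|p(z)|\le C_\alpha(1+n|z-\zeta|)^{-k}$ on $\T$. By
\eqref{growth}, $\|gp\|_2^2\le C_\alpha\eta(\zeta)^2/n$. Hence
\begin{equation}\label{Klow}
K_n(\zeta)\ge c_\alpha\,n/\eta(\zeta)^2 .
\end{equation}

Now let $|z-\zeta|\le1/(n+1)$, and write $z=R\zeta'$ with $\zeta'\in\T$. Then
$r\le R\le2-r$ and $|\zeta-\zeta'|\le2/(n+1)$. So
$\eta(\zeta)\le5^\alpha\eta(\zeta')$, by \eqref{growth} with $\zeta'$ in place
of $\zeta$. By \eqref{mobius} and part i),
\[
|\varphi_n^*(z)|\le e\,|\varphi_n^*(r\zeta')|\le C_\alpha/\eta(\zeta).
\]
Cauchy's estimate gives
$|\varphi_n^{*\prime}(\zeta)|\le C_\alpha n/\eta(\zeta)$. So, by \eqref{CD},
\[
K_n(\zeta)\le n|\varphi_n^*(\zeta)|^2
+2|\varphi_n^*(\zeta)\varphi_n^{*\prime}(\zeta)|
\le C_\alpha\,n\,|\varphi_n(\zeta)|/\eta(\zeta).
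\]
Together with \eqref{Klow} this gives
$|\varphi_n(\zeta)|\,\eta(\zeta)\ge c_\alpha$. \qed

\subsection{Proof of Corollary \ref{C3}}

Write $x_j=(a_j+a_j^{-1})/2$ with $0<|a_j|\le1$. For $z=e^{i\theta}$ we have
$|\cos\theta-x_j|=|1-a_jz|\,|1-\bar a_jz|/(2|a_j|)$. The product $Wp_n^2$ is
unchanged when $W$ is multiplied by a constant. So we may assume that
$W(\cos\theta)=|g(z)|^2$, with
\[
g=\prod_j(1-a_jz)^{\gamma_j/2}(1-\bar a_jz)^{\gamma_j/2}\in\G_\gamma .
\]
This weight is even in $\theta$, so the $\varphi_n$ have real coefficients. For
$n\ge1$, Szeg\H{o}'s formulas \cite[Theorem 11.5]{Sz} read
\[
p_n(\cos\theta)
=\frac{2\Re\bigl(z^{-n}\varphi_{2n}(z)\bigr)}{\sqrt{2\pi(1+\kappa_{2n})}}
=\frac{2\Re\bigl(z^{1-n}\varphi_{2n-1}(z)\bigr)}{\sqrt{2\pi(1-\kappa_{2n})}} .
\]
One of the numbers $1\pm\kappa_{2n}$ is at least $1$. Using the corresponding
formula, Theorem \ref{T4} i) and the continuity of $W$ give the result. For
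$n=0$ we use $p_0^2=\varphi_0^2/\pi$. \qed

\subsection{Proof of Theorem \ref{T5}}

By Heine's formula, $Z_N(f)=\det T_{N-1}(f)=h_0h_1\cdots h_{N-1}$. Passing from
$N$ to $N+1$ therefore multiplies $Z_N(f)/Z_N(f_\alpha)$ by
$h_N/h_N^{(\alpha)}$. By Corollary \ref{C1}, this factor is less than $1$ unless
$g$ is a rotation of $g_\alpha$. This proves i).

The ensemble \eqref{ensemble} is the determinantal process of the orthogonal
projection of $L^2(\sigma)$ onto the span of $\sqrt f\,\varphi_n$, $n<N$. If
the range of one finite rank orthogonal projection is contained in the range of
another, the two processes can be coupled so that the first is contained in the
second \cite{Go,Ly}. In such a coupling, the expected number of additional
points in $B$ is
\[
\sum_{n=N}^{N'-1}\int_B|\varphi_n|^2f\,d\sigma\le(3\alpha+8)(N'-N)\,\sigma(B),
\]
by Theorem \ref{T4} i). Markov's inequality proves ii). \qed

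\section{Appendix, numerical results}

Take $g=1-2cz+z^2\in\G_2$ with $c=\cos t$, so that the zeros are $e^{\pm it}$.
For $n=1$, a direct computation gives
\[
\kappa_1=\frac{2c}{1+2c^2},\qquad h_1=(2+4c^2)(1-\kappa_1^2).
\]
The middle term of \eqref{cesaro} is
$\|g\,(1+\frac23cz)\|_2^2=2-\frac49c^2+\frac{16}9c^4$.

\begin{center}
\begin{tabular}{c c c c}
$t$ & $h_1$ & middle term of \eqref{cesaro} & $\kappa_1$\\\hline
$0$ & 3.3333 & 3.3333 & 0.6667\\
$\pi/6$ & 2.6000 & 2.6667 & 0.6928\\
$\pi/4$ & 2.0000 & 2.2222 & 0.7071\\
$\pi/3$ & 1.6667 & 2.0000 & 0.6667\\
$\pi/2$ & 2.0000 & 2.0000 & 0.0000
\end{tabular}
\end{center}

The first line is the model. It maximizes $h_1$, although $h_1$ is not a
monotone function of the distance between the zeros. The line $t=\pi/4$ shows
that the model does not maximize $|\kappa_1|$. The constants in Theorem
\ref{T2} and in the first inequality of Theorem \ref{T3} ii) therefore cannot be
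replaced by $1$.

\end{document}
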